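# Sharp Learning Rate Bounds for Adaptive Optimization Algorithms on Nonsmooth Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the learning rate controls the stationarity error of projected SGD, momentum methods and AMSGrad on nonconvex, nonsmooth losses. The losses are assumed to be tame, which includes the training losses of ReLU networks. With a constant learning rate $\alpha$ and any fixed momentum, the average Goldstein stationarity error at radius $\delta$ after $n$ steps is
$$O\Big(\alpha^{-\epsilon}\Big(\frac1{n\alpha}+\frac\alpha\delta\Big)\Big)\qquad\text{for every }\epsilon>0 .$$
The exponents do not depend on the dimension or on the singularities of the loss, and the bound is sharp up to the factor $\alpha^{-\epsilon}$. We also show that the variational inequality bound previously obtained for fixed comparison points holds, up to the same factor, for all Lipschitz comparison maps simultaneously. Diminishing learning rates are covered as well. The main tool is an energy inequality for perturbed subgradient sequences that is uniform over tame families.

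## 1 Introduction

Deep neural networks are trained by stochastic gradient descent (SGD) and by adaptive learning rate optimization algorithms such as Adam [16] and AMSGrad [22]. A basic question is how close these algorithms come to stationarity for a given learning rate.

Iiduka [15] studied this question for a projected scheme that contains SGD, AMSGrad and a monotone variant of Adam. His analysis uses no Lipschitz constant of the gradient. For each fixed feasible point $x$, it bounds $\mathbb E\langle x_k-x,\nabla f(x_k)\rangle$. With constant learning rate $\alpha$ and momentum $\beta$, the lower limit is at most $O(\alpha+\beta)$. With suitable diminishing parameters, the average is at most $O(n^{-1/2})$.

These bounds do not by themselves certify stationarity, because the comparison point cannot depend on the iterate. They can hold while every iterate is an interior point with $\|\nabla f(x_k)\|=1$ (Proposition 4.2). We ask whether bounds of the same order hold for a measure that does certify stationarity, on the nonsmooth losses used in practice.

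Stationarity rates for AMSGrad are known for smooth and weakly convex functions [3], but ReLU losses are generally neither. They are, however, *tame*. For tame functions there is a broad asymptotic theory without rates [4, 6, 10, 23], and there are recent quantitative results for the deterministic subgradient method [7, 18]. Rates for general Lipschitz functions are known for modified algorithms that use randomization or clipping [1, 8, 26].

The paper contributes three results.

1. We prove the variational inequality bound with the fixed point $x$ replaced by $\phi(x_k)$. Here $\phi$ is any Lipschitz self-map of the feasible set, and it may be chosen after the run. No additive momentum error appears.
2. We prove a Goldstein stationarity rate for the unmodified algorithms. Accuracy $\zeta$ at radius $\delta$ is reached in $(\delta\zeta^2)^{-1-o(1)}$ steps. One-dimensional examples show that the exponents in both constant-rate bounds are sharp.
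3. We prove a deterministic energy inequality (Theorem 6.1). It replaces the descent lemma for tame nonsmooth functions and holds at every time scale.

Our constants are uniform over a tame family, for example over all bounded data sets of a given size for a given architecture. They come from a compactness argument and are neither explicit nor dimension-free.

Section 2 formulates the problem. Section 3 gives the algorithm, the main theorems and a comparison with earlier work. Section 4 gives examples, Section 5 concludes, and Section 6 contains the proofs.

## 2 Stationary Point Problem Associated with Tame Nonconvex Optimization

| Notation | Meaning |
|---|---|
| $\langle\cdot,\cdot\rangle$, $\Vert\cdot\Vert$ | Euclidean inner product and norm |
| $N_X(x)$ | Normal cone of the convex set $X$ at $x$ |
| $P_{X,H}$ | Projection onto $X$ in the norm $\langle x,Hx\rangle^{1/2}$ |
| $T_xS$ | Tangent space of the embedded manifold $S$ at $x$ |
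| $\mathcal D(x)$ | Set of generalized gradients of $f$ at $x$ |
| $\mathcal E(x)$ | $\mathcal D(x)+N_X(x)$ |
| $C$, $c$ | Positive constants that may change from line to line |

**Problem.** An *instance* is a triple $(X,f,\mathcal D)$ such that:

- **(A1)** $X\subset\mathbb R^d$ is nonempty, compact and convex.
- **(A2)** $f\colon X\to\mathbb R$ is Lipschitz, and $\mathcal D(x)\subset\mathbb R^d$ is nonempty for $x\in X$. For every $C^1$ curve $x(\cdot)$ in $X$ and almost every $t$, we have $\frac{d}{dt}f(x(t))=\langle w,x'(t)\rangle$ for all $w\in\mathcal D(x(t))$.

The task is to approximate a point of $X^\star:=\{x\in X: 0\in\mathcal E(x)\}$.

Fix a polynomially bounded o-minimal structure on the real field [11], such as the semialgebraic or the globally subanalytic sets. A family of instances $(X_\theta,f_\theta,\mathcal D_\theta)_{\theta\in\Theta}$ is *tame* if the graphs of $(\theta,x)\mapsto f_\theta(x)$ and $(\theta,x)\mapsto\mathcal D_\theta(x)$ are definable in it. A single definable instance is a tame family.

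For a definable locally Lipschitz function, (A2) holds for the Clarke subdifferential [5, 10]. It also holds for the output of backpropagation through definable locally Lipschitz operations [6]. Consider a fixed architecture built from ReLU, max-pooling and analytic operations, with weights in a box or ball. Its empirical losses form a tame family when a fixed number of training examples range over a box.

We make the following assumptions on the oracle.

- **(C1)** The samples $\xi_0,\xi_1,\dots$ are independent copies of $\xi$.
- **(C2)** The oracle returns $\mathsf G(x,\xi)$, and $g(x):=\mathbb E[\mathsf G(x,\xi)]\in\mathcal D(x)$.
- **(C3)** $\|\mathsf G(x,\xi)\|\le M$.

We use two measures of error. For iterates $x_0,\dots,x_{n-1}$ and $\Lambda\ge0$, let
$$\mathcal R_n(\Lambda):=\sup\Big\{\frac1n\sum_{k=0}^{n-1}\langle x_k-\phi(x_k),g(x_k)\rangle\ :\ \phi\colon X\to X\text{ is }\Lambda\text{-Lipschitz}\Big\}.$$
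The comparison points in [15] correspond to $\Lambda=0$. For $\delta>0$, the Goldstein error [13] and its average are
$$\mathcal G_\delta(x):=\operatorname{dist}\Big(0,\ \operatorname{conv}\bigcup_{y\in X,\ \|y-x\|\le\delta}\mathcal E(y)\Big),\qquad \mathcal S_n(\delta):=\frac1n\sum_{k=0}^{n-1}\mathcal G_\delta(x_k).$$

## 3 Algorithm and Convergence Rates

We analyze the scheme of [15].

**Algorithm 1.** Choose $\alpha_k\in(0,1]$, $\beta_k\in[0,1)$, $\gamma\in[0,1)$, $x_0\in X$, and $m_{-1}$ with $\|m_{-1}\|\le M$. For $k=0,1,\dots$:

1. Set $m_k:=\beta_km_{k-1}+(1-\beta_k)\mathsf G(x_k,\xi_k)$.
2. Choose a positive diagonal matrix $\mathsf H_k$, depending on $\xi_0,\dots,\xi_k$.
3. Set $x_{k+1}:=P_{X,\mathsf H_k}\big(x_k-\frac{\alpha_k}{1-\gamma^{k+1}}\mathsf H_k^{-1}m_k\big)$.

As in [15], $\alpha_k$ and $\beta_k$ are called sub-learning rates.

**Assumption.**

- **(A3)** $\mathsf H_k\preceq\mathsf H_{k+1}$ and $\beta_{k+1}\le\beta_k\le\beta<1$.
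- **(A4)** $h_-I\preceq\mathsf H_k\preceq h_+I$ for constants $0<h_-\le h_+$.
- **(A5)** $\operatorname{diam}X\le D$, $f$ is $M$-Lipschitz, and all elements of $\mathcal D(x)$ have norm at most $M$.

The choice $\mathsf H_k=I$ gives SGD with momentum. AMSGrad uses $\mathsf H_k=\operatorname{diag}(\sqrt{\hat v_{k,i}}+h_-)$, where $\hat v_k$ is the running maximum of the exponential averages of squared gradients. It satisfies the conditions on $\mathsf H_k$ with $h_+=M+h_-$. So does the variant of Adam in [15], which takes the maximum after bias correction. Adam without the maximum is not covered.

### 3.1 Constant sub-learning rate rule

**Theorem 3.1.** *Fix a tame family and $\epsilon\in(0,1]$. There is a constant $C$, depending only on the family and on $\epsilon,M,D,h_\pm,\beta,\gamma$, with the following property. Suppose that an instance of the family and a run of Algorithm 1 satisfy (A1)–(A5) and (C1)–(C3), with $\alpha_k=\alpha$. Then, for all $n\ge1$, $\Lambda\ge0$ and $\delta\in(0,1]$,*
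$$\mathbb E[\mathcal R_n(\Lambda)]\le C\alpha^{-\epsilon}\Big(\frac1{n\alpha}+(1+\Lambda)\alpha\Big),\qquad \mathbb E[\mathcal S_n(\delta)]\le C\alpha^{-\epsilon}\Big(\frac1{n\alpha}+\frac\alpha\delta\Big).$$

The appropriate constant rate for radius $\delta$ is therefore $\alpha=\sqrt{\delta/n}$, which gives
$$\mathbb E[\mathcal S_n(\delta)]\le C\,\frac{(n/\delta)^{\epsilon/2}}{\sqrt{\delta n}}.$$
The momentum need not be small. For smooth losses, the theorem also bounds the variational inequality gap with the maximum inside both the expectation and the average.

**Proposition 3.1.** *In Theorem 3.1, suppose also that $\mathcal D=\{\nabla f\}$, that $\nabla f$ is $L$-Lipschitz, and that $X$ contains a ball of radius $r_0$. Then, with $C$ depending also on $L$ and $r_0$,*
$$\frac1n\sum_{k=0}^{n-1}\mathbb E\Big[\max_{x\in X}\langle x_k-x,\nabla f(x_k)\rangle\Big]\le C\alpha^{-\epsilon}\Big(\frac1{n\alpha}+\sqrt\alpha\Big).$$
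*For $\alpha=n^{-2/3}$, this is $O(n^{-1/3+\epsilon})$.*

### 3.2 Diminishing sub-learning rate rule

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, take instead $\alpha_k=(k+1)^{-\eta}$ with $\eta\in(0,1)$. There is a random variable $\Omega$ with $\mathbb E[\Omega]\le C$, where $C$ depends also on $\eta$, such that almost surely, for all $n\ge1$, $\Lambda\ge0$ and $\delta\in(0,1]$,*
$$\mathcal R_n(\Lambda)\le\Omega\, n^\epsilon\Big(\frac1{n^{1-\eta}}+\frac{1+\Lambda}{n^\eta}\Big),\qquad \mathcal S_n(\delta)\le\Omega\, n^\epsilon\Big(\frac1{n^{1-\eta}}+\frac1{\delta n^\eta}\Big).$$

For $\eta=1/2$ and fixed $\Lambda$ and $\delta$, both errors are almost surely at most $n^{-1/2+o(1)}$.

### 3.3 Comparison with existing results

For $\Lambda=0$, bounds without the loss $\epsilon$ follow from the usual regret argument, as in [15, 22]. Inequalities against a class of maps $\phi$ are called expected variational inequalities in [25]. Ahunbay [2] treats deviations generated by gradient fields. The regret argument does not extend to all Lipschitz maps: Proposition 4.2 shows that its conclusion already fails for a rotation.

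For general Lipschitz functions, Cutkosky, Mehta and Orabona [8] reach Goldstein accuracy $\zeta$ in $O(\delta^{-1}\zeta^{-3})$ steps, which is optimal among dimension-free guarantees. Ahn and Cutkosky [1] obtain a corresponding result for a modified Adam. Theorem 3.1 needs no modification of the algorithm and has a better exponent in $\zeta$. In exchange, it needs tameness and a bounded domain, and its constant depends on the family.

The closest works are those of Lai and Song [18] and of Chzhen and Schechtman [7]. Both apply Lipschitz stratifications to the deterministic subgradient method. The first proves diameter estimates and convergence for steps of order $1/k$. The second proves rates for Riemannian gradients on nearby strata, which is a different measure from ours, and those rates depend on the stratification. We stratify all rescalings of the function at once. This gives universal exponents and accommodates noise, momentum, projection and adaptive metrics.

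## 4 Examples

In this section $\beta_k=\gamma=0$, $\mathsf H_k=I$ and $\alpha_k=\alpha$. The first result shows that Theorem 3.1 is sharp up to $\alpha^{-\epsilon}$.

**Proposition 4.1.** *Consider the tame family $f(x)=\theta|x|$, $\theta\in[0,1]$, on closed subintervals of $[-1,1]$, with the Clarke subdifferential and $M=1$. Let $\alpha\le\delta\le1/8$, $n\ge1/\alpha$ and $\Lambda\le1/\alpha$. The suprema over instances, oracles and initial points satisfy*
$$\sup\mathbb E[\mathcal R_n(\Lambda)]\ge c\Big(\frac1{n\alpha}+(1+\Lambda)\alpha\Big),\qquad \sup\mathbb E[\mathcal S_n(\delta)]\ge c\Big(\frac1{n\alpha}+\frac\alpha\delta\Big),$$
*where $c>0$ is an absolute constant.*

The next example, in the spirit of [9], shows that fixed comparison points do not certify stationarity. It also shows that the constant in Theorem 3.1 must depend on the family.

**Proposition 4.2.** *Let $X$ be the unit disc. There is an absolute constant $M$ such that, for every $\alpha\le1/2$, some polynomial $f$ with $\|\nabla f\|\le M$ on $X$ has a noiseless run in the interior of $X$ satisfying, for all $k$ and $n$,*
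$$\|\nabla f(x_k)\|=1,\qquad \mathcal R_n(0)\le\frac\alpha2+\frac2{n\alpha},\qquad \mathcal R_n(1)\ge\frac14 .$$

## 5 Conclusion

On tame losses, SGD and AMSGrad-type algorithms obey the trade-off between $1/(n\alpha)$ and $\alpha$ familiar from convex optimization, up to an arbitrarily small loss in the exponent. The trade-off holds for measures that certify stationarity, and it requires neither smoothness nor small momentum. We have not determined whether the factor $\alpha^{-\epsilon}$ can be removed, or how the constant grows with the size of the network.

## 6 Proofs of the Theorems and Propositions

A *rescaling* of an instance is given by $x^\circ\in X$ and $r,\sigma>0$:
$$X'=\frac{X-x^\circ}r,\qquad f'(y)=\frac{f(x^\circ+ry)-f(x^\circ)}\sigma,\qquad \mathcal D'(y)=\frac r\sigma\mathcal D(x^\circ+ry).\tag{6.1}$$
The rescalings of a tame family form a tame family. In Sections 6.1–6.3, "instance" means a member of this larger family. Thus $0\in X$ and $f(0)=0$, and (A5) is not assumed. We use cell decomposition, definable choice and uniform finiteness [11] without further comment.

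### 6.1 Lipschitz vector fields adapted to an instance

The first lemma is the projection formula of [5, 6], with parameters.

**Lemma 6.1.** *There are closed sets $\emptyset=X^{-1}\subset X^0\subset\dots\subset X^d=X$, definable jointly with the instance, such that $S^j:=X^j\setminus X^{j-1}$ is empty or a $j$-dimensional $C^1$ manifold, $f|_{S^j}$ is $C^1$, and*
$$\langle w,e\rangle=d(f|_{S^j})(x)\,e\qquad(x\in S^j,\ e\in T_xS^j,\ w\in\mathcal E(x)).\tag{6.2}$$

*Proof.* Suppose $\dim X^j\le j$. Let $S^j$ consist of the points near which $X^j$ is a $j$-dimensional $C^1$ manifold, $f|_{X^j}$ is $C^1$, and (6.2) holds for $w\in\mathcal D(x)$. This is a first-order condition, and $S^j$ is relatively open.

The first two requirements fail only on a set of dimension less than $j$. Suppose the third fails on a set of dimension $j$. Then, on some relatively open set, there is a continuous selection of $\mathcal D$ whose tangential part differs from the gradient of $f|_{X^j}$. A short curve in the direction of the difference violates (A2).

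Hence $X^{j-1}:=X^j\setminus S^j$ has dimension less than $j$. Finally, $N_X(x)\perp T_xS^j$ because $S^j\subset X$. ∎

We cite two results.

**Fact A** (Halupczok and Yin [14, Theorem 1.3.5]; we use a special case of their Definition 1.3.3(3) with $c=2$). *Let $Y$ range over a definable family of closed subsets of a Euclidean space, all of dimension $p$. There are a constant $C$ and definable families of closed sets $\emptyset=Z^{-1}\subset Z^0\subset\dots\subset Z^p=Y$ with the following properties.*

*Each $Z^j\setminus Z^{j-1}$ is empty or a $j$-dimensional $C^1$ manifold. Write $Q_a$ for the orthogonal projection onto its tangent space at $a$.*

*Suppose $Z^0\ne\emptyset$, and let $a=a_0\in Z^j\setminus Z^{j-1}$ with $j\ge1$. If $a_l\in Z^i\setminus Z^{i-1}$ with $i\ge1$, let $a_{l+1}$ be a point of $Z^{i-1}$ nearest to $a$. Stop at $a_m\in Z^0$. Then, for $0\le l<m$ and all $a'\in Z^j\setminus Z^{j-1}$ with $\|a-a'\|\le\|a-a_1\|$,*
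$$\|(I-Q_a)Q_{a_1}\cdots Q_{a_l}\|\le\frac{C\|a-a_1\|}{\|a-a_{l+1}\|},\qquad \|(Q_a-Q_{a'})Q_{a_1}\cdots Q_{a_l}\|\le\frac{C\|a-a'\|}{\|a-a_{l+1}\|}.$$

**Fact B** ([12, 19]). *A Hausdorff limit of compact sets of dimension at most $j$, taken from a bounded definable family, is definable and has dimension at most $j$.*

Call a globally Lipschitz vector field $V$ on the ambient space *stratified* if $Q_aV(a)=V(a)$ for all $a\in Y$. Its flow preserves each $Z^j$, by induction on $j$. Indeed, a trajectory starting in $Z^j\setminus Z^{j-1}$ never meets the invariant set $Z^{j-1}$. The set of times it spends in $Z^j$ is closed, and it is open by tangency and uniqueness.

The next lemma is Mostowski's extension argument [20, 21]. We include it to show that the constant is uniform.

**Lemma 6.2.** *In Fact A, suppose $Z^0\ne\emptyset$. Let $e$ be a unit tangent vector to $Z^j\setminus Z^{j-1}$ at $q$. There is a stratified field with $V(q)=e$ and Lipschitz constant at most $C/\operatorname{dist}(q,Z^{j-1})$.*

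*Proof.* Let $i\ge1$, and suppose $V$ is $L$-Lipschitz with $Q_aV(a)=V(a)$ on $Z^{i-1}$. For $a\in Z^i\setminus Z^{i-1}$, take the chain in Fact A. Since $V(a_m)=0$,
$$V(a)=\sum_{l=0}^{m-1}Q_{a_1}\cdots Q_{a_l}\big(V(a_l)-V(a_{l+1})\big),\qquad \|V(a_l)-V(a_{l+1})\|\le2L\|a-a_{l+1}\|.$$
Therefore
$$\|(I-Q_a)V(a)\|\le CL\operatorname{dist}(a,Z^{i-1}),\qquad \|(Q_a-Q_{a'})V(a)\|\le CL\|a-a'\|.$$
The second bound holds for $a'\in Z^i\setminus Z^{i-1}$ with $\|a-a'\|\le\operatorname{dist}(a,Z^{i-1})$. For every other pair in $Z^i$, both points lie within $2\|a-a'\|$ of $Z^{i-1}$, and we use the first bound.

It follows that $a\mapsto Q_aV(a)$ is $CL$-Lipschitz on $Z^i$. It agrees with $V$ on $Z^{i-1}$, and Kirszbraun's theorem extends it to the ambient space.

Start from $V(a)=\big(1-\|a-q\|/\operatorname{dist}(q,Z^{j-1})\big)_+\,e$, and apply this step for $i=j,\dots,p$. ∎

Call $(v,\mu)\colon X\times\mathbb R\to\mathbb R^d\times\mathbb R$ an *$L$-test field* if it is $L$-Lipschitz and
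$$|\langle v(x,\lambda),w\rangle-\mu(x,\lambda)|\le L|f(x)-\lambda|\qquad(w\in\mathcal E(x)).\tag{6.3}$$
Logarithmic derivative estimates of this kind appear in Parusiński's work [21]. We need $L$ to be independent of the Lipschitz constant of $f$.

**Construction.** Given an instance and $\iota>0$, put $P(x,\lambda)=\iota(f(x)-\lambda)$. Let $F_1,\dots,F_{d+3}\subset\mathbb R^{d+3}$ be the closed sets
$$\Gamma^j=\{(x,\lambda,P(x,\lambda),0):x\in X^j,\ \lambda\in\mathbb R\}\quad(0\le j\le d),$$
the plane $\Pi=\mathbb R^{d+1}\times\{(0,0)\}$, and the $\lambda$-axis. Each has dimension at most $d+1$. In $\mathbb R^{d+3}\times\mathbb R^{d+3}$, set
$$Y=(\mathbb R^{d+3}\times\{0\})\ \cup\ \bigcup_i(F_i\times\mathbb Re_i)\ \cup\ \{(0,e_1+e_2)\}.$$
We call the first piece the base and identify it with $\mathbb R^{d+3}$. Apply Fact A to this family, whose parameters are the instance and $\iota$. The isolated point ensures $Z^0\neq\emptyset$.

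Every stratified flow preserves each $F_i$. It preserves the base, which is the closure of $Z^{d+3}\setminus Z^{d+2}$. Away from the base, it preserves each of the disjoint relatively open pieces $F_i\times(\mathbb R\setminus\{0\})e_i$, because trajectories are connected. The closure of such a piece meets the base exactly in $F_i$.

Take $\iota$ so small that $P$ is 1-Lipschitz, and let $V$ be stratified and $L$-Lipschitz. Define $(v,\mu)(x,\lambda)$ as the first $d+1$ components of $V(x,\lambda,P(x,\lambda),0)$.

By tangency to $\Gamma^j\setminus\Gamma^{j-1}$ and (6.2), the next component equals $\iota(\langle v,w\rangle-\mu)$ for every $w\in\mathcal E(x)$. That component vanishes on $\Pi$, so its absolute value is at most $L\iota|f(x)-\lambda|$. Dividing by $\iota$ shows that $(v,\mu)$ is a $2L$-test field.

We use this construction twice. The first use supplies a substitute for the field $x-x^\star$ of convex optimization.

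**Lemma 6.3.** *For each instance with $\operatorname{diam}X\le R$, where $R>0$, there is a nonempty set $\Sigma\subset\mathbb R$ of at most $C$ points with the following property. For every $a\in f(X)$, there is a $C$-Lipschitz map $v\colon X\to\mathbb R^d$ with $\|v\|\le CR$ and*
$$\langle v(x),w\rangle\ge\operatorname{dist}(a,\Sigma)-C(1+|f(x)-a|)\qquad(w\in\mathcal E(x)).$$

*Proof.* Apply the construction to $(X,Rf,R\mathcal D)$. Let $R\Sigma$ be the set of $\lambda$-coordinates of the points of $Z^0$. Its size is uniformly bounded.

Put $h=\operatorname{dist}(a,\Sigma)$. If $h=0$, take $v=0$. Otherwise the point $q=(0,Ra,0,0)$ satisfies $\operatorname{dist}(q,Z^0)\ge Rh$. All stratified fields are tangent to the $\lambda$-axis. By Lemma 6.2, $q$ therefore lies in $Z^1\setminus Z^0$, and the tangent line there is that axis.

Lemma 6.2 now gives a $C$-Lipschitz stratified field with $V(q)=(0,Rh,0,0)$. Since $a\in f(X)$, the point $(x,Ra,P(x,Ra),0)$ is within $2R$ of $q$. The associated test field thus satisfies $\|v(x,Ra)\|\le CR$ and $\mu(x,Ra)\ge Rh-CR$. By (6.3),
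$$\langle v(x,Ra),Rw\rangle\ge Rh-CR-CR|f(x)-a|.$$
Divide by $R$. ∎

**Lemma 6.4.** *Let $(X_l,f_l,\mathcal D_l)$ be a sequence of instances, and let $B\subset\mathbb R^{d+1}$ be an open ball centered at $0$. There is a partition of $B$ into finitely many $C^1$ manifolds with the following property. Suppose $q=(y,\lambda)$ lies in the manifold $S$, $e\in T_qS$, and $y_l\in X_l$ tends to $y$. Then, for some $L$ and along a subsequence, there are $L$-test fields with $(v_l,\mu_l)(y_l,\lambda)\to e$.*

*Proof.* Choose $\iota_l$ so that $P_l$ is $(1/l)$-Lipschitz. Intersect the sets $Z_l^j$ with a closed ambient ball larger than $B\subset\Pi$. Along a subsequence, each intersection is always empty or has a Hausdorff limit. Denote the resulting set by $Z^j_\infty$. By Fact B, it is definable and has dimension at most $j$. Partition $B$ into finitely many $C^1$ cells, each contained in some $Z^j_\infty\setminus Z^{j-1}_\infty$.

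Let $q\in S\subset Z^j_\infty\setminus Z^{j-1}_\infty$. The case $j=0$ is trivial. Choose $q_l\in Z_l^j$ tending to $q$. Their distances from $Z_l^{j-1}$ are eventually bounded below. Lemma 6.2 gives uniformly Lipschitz stratified fields $V_{l,1},\dots,V_{l,j}$ that are orthonormal at $q_l$. Along a further subsequence, they converge locally uniformly to fields $V_1,\dots,V_j$.

Take a $C^1$ curve $\psi$ in $S$ with $\psi(0)=q$ and $\psi'(0)=e$. Let $\Phi(t_0,\dots,t_j)$ be the image of $\psi(t_0)$ under the time-one flow of $\sum_{i\ge1}t_iV_i$. The flows before the limit preserve $Z_l^j$, so $\Phi$ takes values in $Z_\infty^j$ near $0$. The map $\Phi$ is continuous, and
$$\Phi(t)=q+t_0e+\sum_{i=1}^jt_iV_i(q)+o(\|t\|).$$
Suppose $e$ is outside the span of the $V_i(q)$. By Brouwer's theorem, some linear image of $Z_\infty^j$ in $\mathbb R^{j+1}$ then has interior. This contradicts the dimension bound.

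Hence $e=\sum_ia_iV_i(q)$. Take the test fields associated with $\sum_ia_iV_{l,i}$. They have the required limit because $P_l(y_l,\lambda)\to0$. ∎

### 6.2 The energy inequality

Fix $\kappa\in(1/2,1)$ and $\chi\ge1$, and put $\vartheta=2\kappa-1$. In this subsection and the next, constants depend only on the family, $\kappa$ and $\chi$.

An *admissible path* in an instance consists of points $x_0,\dots,x_n\in X$, vectors $w_k\in\mathcal E(x_k)$, and diagonal matrices $I\preceq H_0\preceq\dots\preceq H_{n-1}\preceq\chi I$. With $u_k:=f(x_k)$, we require, for all $k$ and all $i<j$,
$$\|x_{k+1}-x_k\|\le1,\qquad|u_{k+1}-u_k|\le1,\qquad \Big\|\sum_{k=i}^{j-1}\big(H_k(x_{k+1}-x_k)+w_k\big)\Big\|\le(j-i)^\kappa.\tag{6.4}$$
Write $W_{ij}=\sum_{k=i}^{j-1}w_k$. Summation by parts gives
$$\|W_{ij}+H_i(x_j-x_i)\|\le(j-i)^\kappa+\operatorname{tr}(H_{j-1}-H_i)\max_{i\le k\le j}\|x_j-x_k\|.\tag{6.5}$$

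We shall prove that, for a uniform constant $N$,
$$\frac{\|x_j-x_i\|^2}{2(j-i)}\le u_i-u_j+N(j-i)^\vartheta\qquad(0\le i<j\le n).\tag{6.6}$$
We first record its consequences. The bisection below is Young's argument [24].

**Lemma 6.5.** *Suppose an admissible path satisfies (6.6) for some $N\ge1$. Put $t=j-i$ and $\omega_{ij}=u_i-u_j+4Nt^\vartheta$. Then $\omega_{ij}\ge3Nt^\vartheta$, and for $i\le k\le j$,*
$$|u_k-u_i|\le\omega_{ij},\qquad \|x_k-x_i\|^2+\|W_{ik}\|^2\le Ct\omega_{ij}.\tag{6.7}$$
*For every $L$-Lipschitz map $v\colon X\to\mathbb R^d$,*
$$\Big|\sum_{k=i}^{j-1}\langle v(x_k)-v(x_i),w_k\rangle\Big|\le CLt\omega_{ij}.\tag{6.8}$$
*The constant $C$ does not depend on $N$.*

*Proof.* By (6.6), $u_j-Nt^\vartheta\le u_k\le u_i+Nt^\vartheta$. This gives the bounds on $\omega_{ij}$ and $u_k$. Applying (6.6) on $[i,k]$ gives the bound on $x_k$. The bound on $W_{ik}$ follows from (6.5) and $t^{2\kappa}\le t\omega_{ij}$.

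Let $J_{ij}$ be the sum in (6.8). It vanishes when $t=1$. For $i<l<j$,
$$|J_{ij}-J_{il}-J_{lj}|=|\langle v(x_l)-v(x_i),W_{lj}\rangle|\le CLt\omega_{ij}.$$
Bisect repeatedly, leaving unit intervals unsplit. At a depth $m$ with $2^m<t$, there are at most $2^m$ intervals, each of length at most $2t2^{-m}$. By telescoping and concavity, their values of $\omega$ sum to at most
$$u_i-u_j+4N2^{m(1-\vartheta)}t^\vartheta\le C2^{m(1-\vartheta)}\omega_{ij}.$$
Depth $m$ therefore contributes at most $CLt\omega_{ij}2^{-m\vartheta}$. Sum over $m$. ∎

**Theorem 6.1.** *There is a constant $N\ge1$ such that every admissible path in every instance satisfies (6.6).*

*Proof.* Suppose not. Take a sequence of admissible paths, indexed by $l$, whose smallest valid constants $N$ tend to infinity. Restrict each path to an interval where equality holds, and relabel that interval $[0,n]$. We suppress $l$ where possible. By (6.4), $N\le3n/2$, so $n\to\infty$.

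*Step 1: a limit path.* Set
$$\sigma=Nn^\vartheta+\frac{\|x_n-x_0\|^2}n,\qquad r=\sqrt{n\sigma},$$
and rescale the instance by (6.1) with $x^\circ=x_0$. For $t\in[0,1]$ and $k=\lfloor nt\rfloor$, define
$$y_l(t)=\frac{x_k-x_0}r,\quad U_l(t)=\frac{u_k-u_0}\sigma,\quad z_l(t)=\frac{W_{0k}}r,\quad H^{(l)}(t)=H_{\min(k,n-1)}.$$
Equality on $[0,n]$ gives $\omega_{0n}\le5\sigma$. Lemma 6.5 then gives $|U_l|\le5$ and $\omega_{ij}\le14\sigma$. For $s<t$,
$$U_l(t)-U_l(s)\le(t-s+1/n)^\vartheta,\qquad \|y_l(t)-y_l(s)\|+\|z_l(t)-z_l(s)\|\le C\sqrt{t-s+1/n}.$$
Along a subsequence, $y_l$ and $z_l$ converge uniformly to $1/2$-Hölder functions $y$ and $z$. By Helly's theorem, we may assume that $H^{(l)}$ converges pointwise to a monotone function $H\succeq I$.

We may also assume that $U_l$ converges pointwise. First extract a limit on the rationals. The one-sided bound forces it to have left and right limits everywhere, and these differ at only countably many points. Where they agree, the same bound forces $U_l$ to converge. A diagonal extraction handles the remaining points. The limit $U$ has at most countably many discontinuities and satisfies $U(t)-U(s)\le(t-s)^\vartheta$ for $s<t$.

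Since $n^\kappa/r\le N^{-1/2}\to0$, (6.5) yields
$$\|z(t)-z(s)+H(s)(y(t)-y(s))\|\le C\operatorname{tr}(H(t)-H(s))\sqrt{t-s}.\tag{6.9}$$
Put $p=y(1)$. The definition of $\sigma$ and equality on $[0,n]$ give $\|p\|\le1$ and
$$U(1)+\|p\|^2=1-\tfrac12\|p\|^2\ge\tfrac12.\tag{6.10}$$

*Step 2: the equation along tangent directions.* Apply Lemma 6.4 to the rescaled instances, with a ball containing the range of $q(t):=(y(t),U(t))$. Let $s<1$ be a continuity point of $U$. Let $(v,\mu)$ be tangent at $q(s)$ to the manifold containing $q(s)$. We claim that
$$\langle v,z(t)-z(s)\rangle=\mu\,(t-s)+o(t-s)\qquad(t\downarrow s).\tag{6.11}$$

Take the test fields of Lemma 6.4 and freeze $\lambda=U(s)$. Let $i=\lfloor ns\rfloor$ and $j=\lfloor nt\rfloor$. The rescaled vectors are $w_k'=(r/\sigma)w_k$, so $w_k'/n=w_k/r$.

Sum (6.3) over $i\le k<j$ and divide by $n$. Use (6.8) to replace $v_l$ by its value at $(y_l(s),\lambda)$. Use (6.7) to do the same for $\mu_l$ and to bound the right side of (6.3). The total error is at most
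$$CL\,\frac{j-i}n\Big(\frac{\omega_{ij}}\sigma+\sqrt{\frac{j-i}n}+|U_l(s)-\lambda|\Big).$$
Its upper limit as $l\to\infty$ is at most
$$CL(t-s)\big(|U(t)-U(s)|+(t-s)^\vartheta+\sqrt{t-s}\big).$$
This proves (6.11).

*Step 3: the contradiction.* Define
$$\varphi(t)=U(t)+2\langle p,y(t)\rangle-\|p\|^2t.$$
Then $\varphi(0)=0$, and $\varphi(1)\ge1/2$ by (6.10). For $a\in(0,1/2)$, let $t(a)=\inf\{t:\varphi(t)>a\}$. The upward increments of $\varphi$ have a modulus of continuity, so $\varphi(t(a))=a$. In particular, $t(\cdot)$ is strictly increasing.

For almost every $a$, the increasing function $a\mapsto t(a)+\operatorname{tr}H(t(a))$ has a finite derivative and $U$ is continuous at $t(a)$. For uncountably many such $a$, the points $q(t(a))$ lie in one manifold $S$. Among these values, choose $a$ and a sequence $a_m\downarrow a$.

Write $\Delta$ for increments from $a$ to $a_m$, and put $\rho=\|\Delta q\|$. Then
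$$\Delta t+\Delta\operatorname{tr}H=O(\Delta a),\qquad 0<\Delta a\le3\rho,\qquad\rho\to0.$$
Along a subsequence, $\Delta q/\rho$ tends to a unit vector $(v,\mu)$ tangent to $S$, and $\Delta t/\rho\to\tau\ge0$. By (6.11), $v=0$ would force $\mu=0$. Hence $v\ne0$.

By (6.9), $\Delta z/\rho\to-H(t(a))v$. Equation (6.11) now gives
$$\mu\tau=-\langle v,H(t(a))v\rangle\le-\|v\|^2<0.$$
Thus $\tau>0$, and
$$\lim\frac{\Delta a}\rho=\mu+2\langle p,v\rangle-\|p\|^2\tau\le-\frac{\|v-\tau p\|^2}\tau\le0.$$
But $\Delta t=O(\Delta a)$ and $\tau>0$ force this limit to be positive. ∎

### 6.3 Sums against Lipschitz fields

The counting argument below adapts the Łojasiewicz–Kurdyka length estimate [17] to blocks of steps.

**Theorem 6.2.** *Consider an admissible path with $\operatorname{diam}X\le R$, where $R>0$. If $v\colon X\to\mathbb R^d$ is $L$-Lipschitz and $\|v\|\le1$, then*
$$\Big|\sum_{k=0}^{n-1}\langle v(x_k),w_k\rangle\Big|\le C\big((R+n^\kappa)\log(1+n)+Ln^{2\kappa}\big).$$

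*Proof.* By (6.4), $\|w_k\|\le1+\chi$, so we may assume $L\le1$. Fix $N$ from Theorem 6.1 and put
$$\rho=\min\{1/L,n^\kappa\}\ge1,\qquad E=\rho^{2-1/\kappa}\ge1,\qquad A=1+R/\rho.$$

Divide the path into consecutive blocks. A block starting at $i$ ends at the first $j$ with $(j-i)\omega_{ij}\ge\rho^2$. If there is no such $j$, it ends at $n$ and is called incomplete. Write $t=j-i$ and $\omega=\omega_{ij}$.

Adding one step to a block at most doubles $t$ and at most triples $\omega$, and a block of one step has $\omega\le1+4N$. Hence every block has $t\omega\le C\rho^2$. It follows that $t\le C\rho^{1/\kappa}$ and $t^\vartheta\le CE$. By Lemma 6.5, each block contributes at most $C(\rho+L\rho^2)\le C\rho$ to the sum. It remains to count the blocks.

Call a complete block *slow* if $u_i-u_j<\omega/2$, and *fast* otherwise. A slow block has $\omega\le8Nt^\vartheta$, so $t\ge c\rho^{1/\kappa}$. There are at most $Cn\rho^{-1/\kappa}$ slow blocks.

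On a complete block, sum the inequality of Lemma 6.3 with $a=u_i$. Lemma 6.5 and $\omega\ge1$ give
$$t\big(\operatorname{dist}(u_i,\Sigma)-C\omega\big)\le CR\sqrt{t\omega}+Ct\omega.$$
Since $t\omega\ge\rho^2$ and $t\le C\rho^{1/\kappa}$, we obtain
$$\operatorname{dist}(u_i,\Sigma)\le CA\omega,\qquad E\le C\omega.\tag{6.12}$$

Define
$$\Psi(u)=\int_0^u\frac{da}{AE+\operatorname{dist}(a,\Sigma)}.$$
On a fast block, integrating over $[u_i-\omega/2,u_i]$ and using (6.12) shows that $\Psi$ decreases by at least $c/A$. On any other block, $\Psi$ increases by at most $Nt^\vartheta/(AE)\le C/A$. Since $|u_n-u_0|\le n$ and $AE\ge1$,
$$|\Psi(u_n)-\Psi(u_0)|\le2|\Sigma|\log(1+n).$$
The number of blocks is therefore at most $C(A\log(1+n)+n\rho^{-1/\kappa})$, and the sum is at most
$$C\big((\rho+R)\log(1+n)+n\rho^{1-1/\kappa}\big).$$
The last term equals $n^\kappa$ if $\rho=n^\kappa$. Otherwise it equals $Ln\rho^{2-1/\kappa}\le Ln^{2\kappa}$. ∎

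### 6.4 Proofs of Theorems 3.1 and 3.2

Write $g_k=g(x_k)$ and $\mathsf G_k=\mathsf G(x_k,\xi_k)$. Optimality of the projection gives $\nu_{k+1}\in N_X(x_{k+1})$ with
$$\frac{1-\gamma^{k+1}}{\alpha_k}\mathsf H_k(x_{k+1}-x_k)+m_k+\nu_{k+1}=0.\tag{6.13}$$
Set $\nu_0=0$. We have $\|m_k\|\le M$. Taking the inner product of (6.13) with $x_{k+1}-x_k$ gives $\|x_{k+1}-x_k\|\le C\alpha_k$, and hence $\|\nu_k\|\le C$.

For an interval of indices $\mathcal I$, define
$$T_{\mathcal I}(L)=\sup_v\Big|\sum_{k\in\mathcal I}\langle v(x_k),g_k+\nu_k\rangle\Big|,\qquad \Xi_{\mathcal I}=1+\max_{[i,j)\subset\mathcal I}\frac{\|\sum_{k=i}^{j-1}(\mathsf G_k-g_k)\|}{\sqrt{j-i}}.$$
The supremum is over $L$-Lipschitz maps with $\|v\|\le1$. Azuma's inequality and a union bound give $\mathbb E[\Xi_{\mathcal I}^2]\le C\log(1+|\mathcal I|)$.

**Lemma 6.6.** *If $\alpha_k$ is nonincreasing and lies in $[\alpha/2,\alpha]$ on $\mathcal I$, then, for all $L\ge0$,*
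$$T_{\mathcal I}(L)\le C\,\Xi_{\mathcal I}^2\,|\mathcal I|^{\epsilon/4}\Big(\frac1\alpha+(1+L)\alpha|\mathcal I|\Big).$$

*Proof.* Put $\bar\alpha=\alpha/((1-\gamma)h_-)$ and $H_k=\bar\alpha(1-\gamma^{k+1})\mathsf H_k/\alpha_k$. These matrices are nondecreasing and lie between $I$ and $\chi I$, where $\chi=2h_+/((1-\gamma)h_-)$. By (6.13) and the momentum recursion,
$$H_k(x_{k+1}-x_k)+\bar\alpha(g_k+\nu_k)=\bar\alpha\Big(g_k-\mathsf G_k+\frac{\beta_k}{1-\beta_k}(m_k-m_{k-1})+\nu_k-\nu_{k+1}\Big).$$
Sum over $[i,j)\subset\mathcal I$. The normal vectors on the right telescope. The momentum terms have a bounded sum, by summation by parts and (A3). So the sum has norm at most $C\alpha\Xi_{\mathcal I}\sqrt{j-i}$.

Rescale by (6.1) with $r=C_0\alpha\Xi_{\mathcal I}$ and $\sigma=r^2/\bar\alpha$, and put $w_k=(\bar\alpha/r)(g_k+\nu_k)$. For a large enough constant $C_0$, the rescaled path satisfies (6.4). Theorem 6.2 holds for every rescaling, so the randomness of $r$ is harmless. With $n=|\mathcal I|$, it gives
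$$T_{\mathcal I}(L)\le C\Big(\Big(\frac1\alpha+\Xi_{\mathcal I}n^\kappa\Big)\log(1+n)+L\alpha\,\Xi_{\mathcal I}^2\,n^{2\kappa}\Big).$$
Choose $2\kappa-1=\epsilon/4$ and use $\sqrt n\le1/\alpha+\alpha n$. ∎

**Lemma 6.7.** *We have $n\mathcal R_n(\Lambda)\le D\,T_{[0,n)}((1+\Lambda)/D)$ and $n\mathcal S_n(\delta)\le T_{[0,n)}(C/\delta)$.*

*Proof.* For the first bound, take $v(x)=(x-\phi(x))/D$ and use $\langle x_k-\phi(x_k),\nu_k\rangle\ge0$.

For the second, take a partition of unity $(\psi_j)$ whose supports have diameter at most $\delta$ and which satisfies $\sum_j|\psi_j(x)-\psi_j(y)|\le C\|x-y\|/\delta$. Products of hat functions on a grid will do. Put
$$n_j=\sum_{k<n}\psi_j(x_k),\qquad s_j=\sum_{k<n}\psi_j(x_k)(g_k+\nu_k).$$
If $\psi_j(x_k)>0$, then $\mathcal G_\delta(x_k)\le\|s_j\|/n_j$. Hence
$$n\mathcal S_n(\delta)\le\sum_j\|s_j\|=\sum_{k<n}\langle v(x_k),g_k+\nu_k\rangle,\qquad v=\sum_{j:\,s_j\ne0}\psi_j\frac{s_j}{\|s_j\|}.$$
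This map satisfies $\|v\|\le1$ and is $(C/\delta)$-Lipschitz. ∎

*Proof of Theorem 3.1.* Split $[0,n)$ into at most $1+n\alpha^2$ intervals of length at most $\lceil\alpha^{-2}\rceil$. On each of them, $|\mathcal I|^{\epsilon/4}\mathbb E[\Xi_{\mathcal I}^2]\le C\alpha^{-\epsilon}$. Lemma 6.6 gives
$$\mathbb E[T_{[0,n)}(L)]\le C\alpha^{-\epsilon}\Big(\frac1\alpha+(1+L)\alpha n\Big).$$
Apply Lemma 6.7. ∎

*Proof of Theorem 3.2.* Let $\mathcal I_j=\{k:2^j\le k+1<2^{j+1}\}$ and $\Omega_0=\sum_j2^{-j\epsilon/2}\Xi_{\mathcal I_j}^2$. Then $\mathbb E[\Omega_0]\le C$. Apply Lemma 6.6 to each nonempty $\mathcal I_j\cap[0,n)$ with $\alpha=2^{-j\eta}$, and sum over $j$. For all $n$ and $L$,
$$T_{[0,n)}(L)\le C\,\Omega_0\,n^\epsilon\big(n^\eta+(1+L)n^{1-\eta}\big).$$
Apply Lemma 6.7. ∎

### 6.5 Proofs of the propositions

*Proof of Proposition 3.1.* Let $\delta=\sqrt\alpha$. We may assume $\delta\le r_0/2$, since otherwise the bound is trivial.

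Fix $y\in X$. There are a convex combination $\bar g$ of gradients and finitely many normal vectors $\nu_i$, all taken at points within $\delta$ of $y$, such that $\|\bar g+\sum_i\nu_i\|\le\mathcal G_\delta(y)+\delta$.

If $x^\circ$ is the center of the inscribed ball, then $\langle\nu_i,y-x^\circ\rangle\ge(r_0/2)\|\nu_i\|$. Hence $\sum_i\|\nu_i\|\le C\|\sum_i\nu_i\|\le C$. Moreover, $\langle y-x,\nu_i\rangle\ge-\delta\|\nu_i\|$ for $x\in X$, and $\|\bar g-\nabla f(y)\|\le L\delta$. Therefore
$$\max_{x\in X}\langle y-x,\nabla f(y)\rangle\le C(\mathcal G_\delta(y)+\delta).$$
Apply Theorem 3.1. ∎

*Proof of Proposition 4.1.* It suffices to obtain each term separately.

For the term $1/(n\alpha)$, take $X=[0,1]$, $\theta=1/(4n\alpha)$, $x_0=3/4$ and exact gradients. The iterates stay in $[1/2,3/4]$. So $\mathcal S_n(\delta)=\theta$, and $\phi=0$ gives $\mathcal R_n(\Lambda)\ge\theta/2$.

For the term $(1+\Lambda)\alpha$, take $X=[-1,1]$, $\theta=1$, $x_0=\alpha/2$ and exact gradients. Then $x_k=(-1)^k\alpha/2$. The map $\phi(x)=P_{X,I}(-\Lambda x)$ gives $\mathcal R_n(\Lambda)\ge(1+\Lambda)\alpha/2$.

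For the term $\alpha/\delta$, take $X=[0,\alpha\lfloor1/\alpha\rfloor]$ and $\theta=\alpha/(4\delta)$. Let the oracle return $\pm1$ with mean $\theta$. On $X\cap\alpha\mathbb Z$, the iterates form a birth–death chain whose stationary law satisfies
$$\pi(j\alpha)\ge(1-b)b^j,\qquad b=\frac{1-\theta}{1+\theta}\ge e^{-3\theta}.$$
Since $1-b\ge\theta$, the interval $(\delta,3\delta]$ has stationary mass at least $(\delta/\alpha)\theta e^{-9/4}=e^{-9/4}/4$. On that interval, $\mathcal G_\delta=\theta$. A stationary start thus gives $\mathbb E[\mathcal S_n(\delta)]\ge c\alpha/\delta$, and so does some deterministic start. ∎

*Proof of Proposition 4.2.* Let $m=\lceil\pi/\alpha\rceil\ge7$. Let $x_k$ run counterclockwise through the vertices of a regular $m$-gon with center $0$ and side $\alpha$. Its radius $r=\alpha/(2\sin(\pi/m))$ lies in $[1/2,1)$. Put $g_k=(x_k-x_{k+1})/\alpha$.

Fix a smooth function $\psi$ that equals $1$ near $0$ and is supported in the open disc of radius $1/2$. The function
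$$\sum_{k=0}^{m-1}\psi\Big(\frac{x-x_k}\alpha\Big)\langle g_k,x-x_k\rangle$$
has gradient $g_k$ at $x_k$, and its gradient is bounded by an absolute constant. Polynomial approximation in $C^1(X)$, followed by a small Hermite interpolation correction, gives a polynomial $f$ with the same two properties. The polygon is then a run of the algorithm.

We have $\langle x_k,g_k\rangle=\alpha/2$ and $\sum_{k<n}g_k=(x_0-x_n)/\alpha$, which gives the bound on $\mathcal R_n(0)$. If $\phi$ is the counterclockwise rotation by a right angle, then
$$\langle x_k-\phi(x_k),g_k\rangle=\frac\alpha2+r\cos\frac\pi m\ge\frac14 .\qquad∎$$
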